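\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bJ}{\mathbf{J}}

\title{The Exact Law of Diminishing Returns\\ to Independent Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The value of information need not be concave in its amount, even when signals are independent given the state of nature. We determine what remains of diminishing returns for an arbitrary agent with nonnegative payoffs. Her expected payoff, as a function of the sources she may consult, is a maximum of Cobb--Douglas functions. The exponents of each of these add up to at most the capacity of the sources, hence to at most the logarithm of the number of states. Conversely, every function of this form is an expected payoff. Thus, losing a random fraction~$\varepsilon$ of the sources lowers the logarithm of the payoff, on average, by at most $\varepsilon$ times the capacity, and this is the only restriction besides monotonicity. For payoffs in $[0,1]$, we deduce that 1)~the marginal values of any number of sources add up to at most the entropy of the prior, with a sharp constant; 2)~under repeated sampling, the marginal values of all agents lie below one nonincreasing sequence whose sum is at most ten times this entropy. We also characterize, on the logarithmic scale, the payoff curves generated by Poisson and by Brownian signals.
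\end{abstract}

\section{Introduction}

Information is usually acquired in pieces: one more test, one more expert, one more day of observation. For an ordinary input, the theory of demand starts from diminishing returns. For information it cannot. Radner and Stiglitz~\cite{RS} showed that the first units may have zero marginal value, so that the value of information is not concave, and Chade and Schlee~\cite{CS} explained how hard it is to restore concavity. Independence of the signals given the state is not enough, since two such signals can be valuable when either one is worthless.

De Lara and Gossner~\cite{DG} set out to separate what the value of information owes to the agent from what it owes to the information. According to the geometry of her action set at the prior, an agent may be confident, undecided or flexible, and her marginal value at the null may be zero, infinite or in between. Their bounds compare some information with none. An agent who already holds information has a random belief, at which she is sometimes confident and sometimes undecided. Most of what is known about her marginal value concerns particular decision problems or large samples of identical observations. This leaves open the question behind the whole subject: which returns to information are possible at all?

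We answer this question for sources that are independent given the state. The sources may all differ, and the agent may choose their order and the tests she runs in the light of earlier answers. The argument starts from the fact that an agent who lacks some sources can invent their answers and act as if they were real. Each invention multiplies the likelihood of a history by some factor. Over all the sources, these factors telescope into a single likelihood ratio, which can be bounded by the number of states. One budget therefore pays for all the sources, however many there are.

Our first result identifies a form of concavity that always holds. A fraction~$\lambda$ of the data is worth at least the geometric mean of the prior and the posterior, with weights $1-\lambda$ and~$\lambda$. This mean is a measure of mass at most one, and it is evaluated by the support function of the action set, as in the duality of~\cite{DG}.

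Our second and main result is a complete characterization. The expected payoff is a maximum of Cobb--Douglas functions of the sources, whose exponents are constrained by the capacity of the sources alone. Every such maximum arises from some agent and some sources. Equivalently, one family of inequalities, which we call the law of diminishing returns, is necessary and sufficient for a nondecreasing function to be a payoff function.

Our third result concerns agents whose payoffs lie in $[0,1]$. The marginal values of all the sources add up to at most the entropy of the prior. For an agent paid by the logarithmic scoring rule, such a bound is a textbook property of mutual information. It holds just as well for an agent whose value function has kinks, although she may value a single weak signal like the square root of its mutual information. Under repeated sampling, the largest values that any agent can attach to the first, second, third, \dots\ observation even form a convergent series, whose sum is at most ten times the entropy.

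\medskip

Sect.~\ref{sec:model} sets up the model, and Sect.~\ref{sec:returns} states the three results. Sect.~\ref{sec:committee} applies them to free riding in committees. Sect.~\ref{sec:marginal} treats repeated sampling and Poisson and Brownian signals. Earlier work is discussed in Sect.~\ref{sec:literature}, and the proofs are gathered in the Appendix.

\section{Model, sources and capacity}
\label{sec:model}

The set~$K$ of states of nature is finite, and the prior belief~$p$ has full support. Logarithms are natural, and $H(p)=\sum_k p_k\log(1/p_k)$ is the entropy of the prior. Products and powers of vectors are taken coordinatewise. For a vector~$w$ and a set~$S$ of indices, $w(S)=\sum_{i\in S}w_i$.

\subsection*{Actions and beliefs}

As in~\cite{DG}, a decision problem is described by its \emph{action set}~$A\subset\RR^K$, the nonempty compact convex set of available payoff vectors. Its support function is
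\[
\sigma_A(s)=\max_{a\in A}\,\langle s,a\rangle\;,\qquad s\in\RR^K .
\]
At a belief~$q$, the number $\sigma_A(q)$ is the optimal expected payoff. Adding a fixed vector to all actions does not change the value of information, so we assume throughout that $A\subset\RR_+^K$ and $A\neq\{0\}$. The agent has \emph{unit stakes} if $A\subset[0,1]^K$. Up to a translation, this means that two actions never differ by more than~$1$ in the same state.

\subsection*{Sources of information}

There is a finite set~$N$ of \emph{sources}. Each source offers finitely many tests and can be consulted once. A test has finitely many answers. The distribution of the answer depends only on the test and on the state, whatever has been observed before. This is our independence assumption. A source that offers a single test is \emph{simple}. A \emph{model} consists of states, a prior, an action set and sources.

A \emph{plan} for $S\subset N$ consults the sources of~$S$ one after the other, and selects the next source and test as a function of the previous answers. Its \emph{histories}~$h$ are the complete lists of answers. We write $P_k(h)$ for the probability of~$h$ in state~$k$, and $\bar P=\sum_kp_kP_k$. The posterior belief~$\bq$ equals $(p_kP_k(h)/\bar P(h))_k$ with probability~$\bar P(h)$. The \emph{payoff function} and the \emph{value of information} are
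\begin{equation}
U(S)=\max\,\EE\,\sigma_A(\bq)=\max\sum_h\sigma_A\big((p_kP_k(h))_k\big)\;,\qquad V(S)=U(S)-U(\emptyset)\;,
\end{equation}
where the maxima are over plans for~$S$. The function~$U$ is positive and nondecreasing. When the sources are simple and identical, we write $U(n)$, $V(n)$ and $\bq_n$ for $n$ observations.

The \emph{capacity} of~$S$, also known as its maximal leakage~\cite{ACPS,IWK}, is
\begin{equation}
C(S)=\log\,\max\sum_h\max_kP_k(h)\;\leq\;\log|K|\;,
\end{equation}
where the first maximum is again over plans. It depends neither on the agent nor on the prior. Since $\sigma_A((p_kP_k(h))_k)\leq\sigma_A(p)\max_kP_k(h)$, every agent has $U(S)\leq e^{C(S)}U(\emptyset)$. The \emph{bettor}, who names a state~$k$ and receives $1/p_k$ if she is right, attains this bound: her payoff function is~$e^{C}$.

\begin{example}[Screening]
\label{ex:screening}
A candidate is good with probability $\varepsilon<1/2$. A good candidate passes every test, and a bad one passes each test with probability~$\rho$. The agent receives~$1$ if she classifies the candidate correctly, and $0$ otherwise. Then
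\[
V(m)=\big(\varepsilon-(1-\varepsilon)\rho^m\big)^+ .
\]
Fix $n\geq2$ and choose $\rho$ so that $\rho^{n-1}=\varepsilon/(1-\varepsilon)$. The first $n-1$ tests are worthless, and the next one is worth $V(n)=\varepsilon(1-\rho)$.
\end{example}

\begin{example}[A code]
\label{ex:code}
The state is a uniformly distributed string of $n$ digits in base~$b\geq2$, and source~$i$ reveals digit~$i$. The agent receives~$1$ if she names the string, and $0$ otherwise. Then $U(S)=b^{|S|-n}$ and $C(S)=|S|\log b$. Returns are increasing throughout.
\end{example}

\section{On the returns to information}
\label{sec:returns}

We compare a set~$T$ of sources with a fraction of it. For $\lambda\in[0,1]$, a \emph{$\lambda$-sample of~$T$} is a random subset $\bS\subset T$ that contains each source of~$T$ with probability at least~$\lambda$. The events $\{i\in\bS\}$ may be arbitrarily correlated.

Subsect.~\ref{sub:geometric} bounds the payoff from a sample in terms of the posterior given all the data. Subsect.~\ref{sub:representation} describes all payoff functions. Subsect.~\ref{sub:stakes} turns to agents with unit stakes.

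\subsection{Geometric concavity}
\label{sub:geometric}

Ordinary diminishing returns would give $\EE\,U(\bS)\geq(1-\lambda)U(\emptyset)+\lambda U(T)$. Since $\sigma_A$ is convex, a weaker demand is $\EE\,U(\bS)\geq\EE\,\sigma_A((1-\lambda)p+\lambda\bq)$. Both fail in Example~\ref{ex:code}. The second becomes true when the arithmetic mean is replaced by the geometric mean.

\begin{theorem}[Geometric concavity]
\label{th:geometric}
Let $0<\lambda<1$, let $\bS$ be a $\lambda$-sample of~$T$, and let $\bq$ be the posterior belief under any plan for~$T$. Then
\begin{equation}
\EE\,U(\bS)\;\geq\;\EE\,\sigma_A\big(p^{1-\lambda}\,\bq^{\lambda}\big)\;.
\label{eq:geometric}
\end{equation}
For identical simple sources and integers $l<m<n$ with $m=(1-\lambda)l+\lambda n$,
\begin{equation}
\EE\,\sigma_A(\bq_m)\;\geq\;\EE\,\sigma_A\big(\bq_l^{1-\lambda}\,\bq_n^{\lambda}\big)\;.
\label{eq:three}
\end{equation}
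\end{theorem}

In Example~\ref{ex:code}, inequality~\eqref{eq:geometric} is an equality when $T=N$ and $\bS$ consists of $\lambda n$ random digits. The same example shows that no power mean of order $\alpha>0$ can replace the geometric mean. The right side would then be at least $\lambda^{1/\alpha}$, whereas the left side tends to zero as $b$ grows.

\subsection{Representation}
\label{sub:representation}

We call $S\mapsto c\,e^{w(S)}$ a \emph{Cobb--Douglas function} with exponents $w\in\RR_+^N$. It is the usual one when input~$i$ is set to~$e$ if $i\in S$ and to~$1$ otherwise, and $w(N)$ is its degree of returns to scale. Every payoff function is supported from below, at every point, by such a function.

\begin{proposition}[Supporting exponents]
\label{pr:support}
For every $T\subset N$, there exists $w\in\RR_+^N$, vanishing outside~$T$, such that
\begin{equation}
U(S)\geq U(T)\,e^{w(S)-w(T)}\quad\text{and}\quad w(S)\leq C(S)\;,\qquad\forall S\subset N\;.
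\label{eq:support}
\end{equation}
\end{proposition}

This property describes payoff functions and capacities completely.

\begin{theorem}[Representation]
\label{th:representation}
For two functions $U:2^N\to\,]0,+\infty[$ and $C:2^N\to\RR$, the following statements are equivalent.
\begin{enumerate}
\item There is a model with payoff function~$U$ and capacity~$C$.
\item There are finitely many vectors $w^j\in\RR_+^N$ and numbers $c_j\geq0$ such that
\begin{equation}
U(S)=\max_j\,c_j\,e^{w^j(S)}\quad\text{and}\quad C(S)=\max_j\,w^j(S)\;,\qquad\forall S\subset N\;.
\label{eq:representation}
\end{equation}
\end{enumerate}
Under the second statement, the model can be chosen with simple sources that depend only on the vectors~$w^j$.
\end{theorem}

In the model constructed for the theorem, the exponents belong to the information and the coefficients belong to the agent. One consequence is that the capacities of independent sources are exactly the maxima of nonnegative additive functions. These are the fractionally subadditive valuations of auction theory~\cite{Feige}. Another is the following test, which involves only $U$ and one number.

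\begin{theorem}[The law of diminishing returns]
\label{th:law}
Let $D\geq0$. A function $U:2^N\to\,]0,+\infty[$ is the payoff function of a model with $C(N)\leq D$ if and only if it is nondecreasing and
\begin{equation}
\EE\log U(\bS)\;\geq\;\log U(T)-(1-\lambda)D
\label{eq:law}
\end{equation}
for every $T\subset N$, every $\lambda\in[0,1]$ and every $\lambda$-sample~$\bS$ of~$T$.
\end{theorem}

For $\lambda=0$, inequality~\eqref{eq:law} says that all the data raise $\log U$ by at most~$D$. The theorem says that the last fraction of the data never contributes more than its proportional share of~$D$. Increasing returns of any shape can occur below this ceiling.

In every model we may take $D=\log|K|$. Removing one source at random then gives
\begin{equation}
\prod_{i\in T}\frac{U(T)}{U(T\setminus\{i\})}\;\leq\;|K|\;,
\end{equation}
with equality in Example~\ref{ex:code}. Read backwards, this bounds from below the number of states that an agent must have in mind to justify her valuations. For identical simple sources, we obtain
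\begin{equation}
U(m)\;\geq\;|K|^{-(1-m/n)}\,U(n)\;,\qquad 0\leq m\leq n\;,\quad n\geq1\;.
\label{eq:iid}
\end{equation}

Two comments delimit the theorem. First, it is exact in terms of capacity, and the converse may use many more than $e^D$ states. Second, some scale, such as the level of payoffs or the stakes, has to enter any law. Indeed, every nondecreasing~$V$ with $V(\emptyset)=0$ is a value of information, since $U=1+V$ satisfies~\eqref{eq:law} with $D=|N|\,V(N)$.

\subsection{Bounded stakes}
\label{sub:stakes}

With unit stakes, the law takes an additive form in which entropy replaces capacity.

\begin{theorem}[Entropy bound]
\label{th:entropy}
Suppose that the agent has unit stakes. Let $T\subset N$, and let $\bq$ be the posterior belief under an optimal plan for~$T$. There exist prices $\tau\in\RR_+^T$ such that
\begin{equation}
V(T)-V(T\setminus R)\leq\tau(R)\;,\quad\forall R\subset T\;,
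\qquad\text{and}\qquad
\tau(T)\leq\EE\sum_k\bq_k\log^+\frac{\bq_k}{p_k}\leq H(p)\;.
\label{eq:prices}
\end{equation}
In particular,
\begin{equation}
\sum_{i\in T}\big[V(T)-V(T\setminus\{i\})\big]\;\leq\;H(p)\;.
\label{eq:entropy}
\end{equation}
\end{theorem}

A buyer of data can thus pay her providers at most $H(p)$ in all, in such a way that no group of them could cost her more than its wages by withdrawing. For comparison, consider simple sources and bound each marginal value by the expected distance between beliefs, as in~\cite{DG}. Pinsker's inequality then bounds the sum in~\eqref{eq:entropy} by $\sqrt{|T|H(p)/2}$, which grows with the number of sources.

The constant~$1$ in front of $H(p)$ cannot be lowered, even with two states and identical sources. In Example~\ref{ex:screening} with $n$ tests, the sum in~\eqref{eq:entropy} is $n\varepsilon(1-\rho)$. As $n\to\infty$, it tends to $\varepsilon\log((1-\varepsilon)/\varepsilon)$, whose ratio to $H(p)$ tends to~$1$ as $\varepsilon\to0$.

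Independence cannot be dropped. Suppose that the state is the parity of $n$ fair bits, that each source reveals one bit, and that the agent must name the state. Then the sum is $n/2$, while $H(p)=\log2$.

\section{A committee example}
\label{sec:committee}

Members of a committee underinvest in information because they share its benefits~\cite{Persico,Martinelli}. Increasing returns might seem to offer a remedy: when signals are complements, every member can be pivotal at once. Theorem~\ref{th:entropy} shows how far this can go.

\begin{example}
\label{ex:committee}
Each member $i\in N$ can make source~$i$ available by paying a fee $f_i\geq0$. The members decide simultaneously. The committee observes the set~$T$ of those who have paid, uses their sources optimally, and takes a decision with unit stakes. Member~$i$ obtains $U(T)$, minus $f_i$ if $i\in T$.
\end{example}

\begin{proposition}
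In every Nash or correlated equilibrium of Example~\ref{ex:committee}, the expected total expenditure on information is at most~$H(p)$. No smaller multiple of~$H(p)$ is valid for all committees.
\end{proposition}

\begin{proof}
Let $\bT$ be the random set of members who pay. Member~$i$ does not gain by never paying, so that
\[
f_i\,\PP\{i\in\bT\}\leq\EE\big[V(\bT)-V(\bT\setminus\{i\})\big]\;.
\]
Sum over~$i$ and apply~\eqref{eq:entropy}. For the last claim, take Example~\ref{ex:screening} with $n$ members and $f_i=V(n)$. It is an equilibrium that everyone pays, and $nV(n)/H(p)$ can be made arbitrarily close to~$1$.
\end{proof}

With two states, a committee of any size therefore spends in total at most $\log2\approx0.69$ times the stakes of a single member. This holds whatever the decision problem, the signals and the fees.

\section{The marginal value of information away from the null}
\label{sec:marginal}

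We now let the amount of information be a number. Subsect.~\ref{sub:sampling} counts identical observations, and Subsect.~\ref{sub:flows} measures the time spent observing a process.

\subsection{Repeated sampling}
\label{sub:sampling}

Fix the prior and a simple source, of which there are as many independent copies as desired. The largest value that an agent with unit stakes can attach to the $n$th observation is
\[
d_n=\sup_{A\subset[0,1]^K}\big[V(n)-V(n-1)\big]\;.
\]
Theorem~\ref{th:entropy} gives $d_n\leq H(p)/n$. This bound is not summable, and a different agent may attain the supremum for each~$n$. Nevertheless, the series converges.

\begin{theorem}[A common concave bound]
\label{th:sampling}
The sequence $(d_n)$ is nonincreasing, and
\begin{equation}
n\,d_n\leq H(p)\;,\qquad\sum_{n\geq1}d_n\leq10\,H(p)\;.
\label{eq:sampling}
\end{equation}
Conversely, for every prior~$p$, the supremum of $n\,d_n$ over all sources and all~$n$ is at least $H(p)/32$. The same lower bound holds for the supremum of $\sum_nd_n$.
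\end{theorem}

The function $n\mapsto d_1+\dots+d_n$ is concave, is bounded by $10H(p)$, and increases at least as fast as the value of information of every agent with unit stakes. So a seller who sells each successive observation to the agent who values it most, before any is observed, earns at most $10H(p)$.

The converse shows that, up to a universal factor, no function of the prior smaller than entropy would do. We do not claim that the constants $10$ and $1/32$ are optimal.

\subsection{Poisson and Brownian signals}
\label{sub:flows}

Let the agent observe, up to time~$t$, a process that starts at zero and has stationary independent increments in each state. Write $U(t)$ and $V(t)$ for her payoff and value of information. Cutting time into equal intervals (see \S\ref{app:background}) gives, for $0<s\leq t$,
\begin{equation}
U(s)\geq|K|^{-(1-s/t)}\,U(t)\qquad\text{and, with unit stakes,}\qquad\frac{V(t)-V(s)}{t-s}\leq\frac{H(p)}{t}\;.
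\label{eq:flow}
\end{equation}
The infinite marginal values found in~\cite{DG} can therefore occur only at the null.

We can say more for the two kinds of processes studied there. With \emph{Poisson signals}, the agent observes finitely many counting processes which, in each state, are independent Poisson processes. Their intensities depend on the state and may be zero. With \emph{Brownian signals}, she observes $Z_t=t\,\xi_k+B_t$, where $B$ is a standard Brownian motion in some finite dimension and the drift~$\xi_k$ depends on the state. Put
\[
\phi_{\mathrm P}(x)=(1-x)^+\;,\qquad\phi_{\mathrm B}(x)=\big((1-\sqrt x\,)^+\big)^2\;.
\]
A real function on $]0,+\infty[$ is a \emph{$\phi$-envelope of depth~$D$} if it is the pointwise supremum of a family of functions
\begin{equation}
t\mapsto c-\gamma\,\phi(\beta t)\;,\qquad c\in\RR\;,\quad\beta\geq0\;,\quad0\leq\gamma\leq D\;.
\label{eq:elementary}
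\end{equation}

\begin{theorem}[Payoff curves]
\label{th:curves}
Consider either Poisson signals and $\phi=\phi_{\mathrm P}$, or Brownian signals and $\phi=\phi_{\mathrm B}$.
\begin{enumerate}
\item In every model, $\log U$ is a $\phi$-envelope of depth $\log|K|$.
\item A function $u:\,]0,+\infty[\,\to\RR$ is a $\phi$-envelope of depth~$1$ if and only if it is the pointwise limit of $(\log U_M)/\log M$ as $M\to\infty$, where each $U_M$ is the payoff curve of a model with at most $M$ states.
\end{enumerate}
\end{theorem}

As a function of $\log t$, the function~\eqref{eq:elementary} has slope at most~$\gamma$ in the Poisson case, and at most $\gamma/4$ in the Brownian case. Suprema inherit these bounds. This gives the elasticities in Table~\ref{tab:elasticity}, and the second item shows that neither of the factors $1$ and $1/4$ can be lowered.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
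\begin{tabular}{|l|c|c|}
\hline
Signals & Basic curve $\phi(x)$ & Bound on $U(t)/U(s)$ for $s\leq t$\\
\hline
Poisson & $(1-x)^+$ & $(t/s)^{\log|K|}$\\
Brownian & $((1-\sqrt x\,)^+)^2$ & $(t/s)^{\frac14\log|K|}$\\
\hline
\end{tabular}
\caption{Returns to observation time, for all agents and all priors.}
\label{tab:elasticity}
\end{table}

For instance, with two states and Brownian signals, doubling the observation time never raises an expected payoff by more than $13\%$. On the logarithmic scale, Poisson signals generate every nondecreasing curve that~\eqref{eq:flow} allows. Brownian signals generate strictly fewer.

\section{Related literature}
\label{sec:literature}

The nonconcavity at the null is studied in \cite{RS,CS,DGi,DG}. Positive results are known for large samples in finite decision problems~\cite{MS}, for two states and two actions with Brownian signals~\cite{KMS}, and when information is measured by a posterior-separable index and chosen optimally~\cite{Whitmeyer}. Substitutes and complements among signals are the subject of \cite{BHK,CW}, where signals turn out to be substitutes for all agents only in special cases. Our results hold for all agents, all independent sources and all sample sizes.

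Gilboa and Lehrer~\cite{GL} and Azrieli and Lehrer~\cite{AL} characterize the valuations of partitions and of experiments that come from a decision problem. Theorems~\ref{th:representation} and~\ref{th:law} answer the corresponding question for bundles of independent sources of given capacity. The meaning of capacity as a largest multiplicative gain is due to~\cite{ACPS}; see also~\cite{IWK} and, for extensive forms,~\cite{Berker}. Bounds on the leakage of combined channels in terms of their components appear in~\cite{KCP}.

The closest earlier work is in statistics. Le Cam~\cite{LeCam} asked how much additional identical observations can be worth. Helgeland~\cite{Helgeland} and Mammen~\cite{Mammen} obtained the order $1/n$ under conditions of finite dimension, by inserting a synthetic observation at a random position. The method is developed in \cite{Wiklund,Axelrod}. The order $1/n$ and the idea of inventing data are therefore not ours. We draw the invented answers sequentially, from a law weighted by the agent's payoff, so that their likelihood ratios telescope. This is what yields the multiplicative law and the sharp entropy bound, for sources that may differ and be chosen adaptively. The monotonicity of~$(d_n)$ is known; see~\cite{GPR} for a version in games. Its summability contrasts with the variation of a general martingale of beliefs, which can be of order $\sqrt{nH(p)}$ over $n$ steps~\cite{Neyman}.

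Inequality~\eqref{eq:law} has the form of Shearer's entropy inequality~\cite{CGFS}, and \eqref{eq:entropy} resembles Boppana's bound on the average sensitivity of small circuits~\cite{Boppana}. For simple sources, Theorem~\ref{th:geometric} and the fractional subadditivity of capacity can also be deduced from Finner's inequality~\cite{Finner}. The passage from inequalities to exponents is the duality argument used in~\cite{Feige}. The proof of Theorem~\ref{th:sampling} uses a lower bound on mutual information due to Haussler and Opper~\cite{HO}. The Brownian argument uses F\"ollmer's drift (see~\cite{Lehec}), whose rescaling is a device of Eldan and Lee~\cite{EL}. The function $\phi_{\mathrm B}$ is the classical exponent of correct decoding for orthogonal signals.

\appendix

\section{Appendix}

\subsection{Background}
\label{app:background}

\paragraph{Two inequalities}
For probabilities $P,Q$ on a finite set, Gibbs' inequality states that $\sum P\log P\geq\sum P\log Q$. The Cauchy--Schwarz inequality gives
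\begin{equation}
\sum(P-Q)^+\leq\sqrt{1-\alpha^2}\;,\qquad\text{where }\alpha=\sum\sqrt{PQ}\;.
\label{eq:affinity}
\end{equation}
The \emph{affinity}~$\alpha$ is multiplicative under products of measures.

\paragraph{Conditioning}
When we use a posterior as a prior, we drop the states that it excludes. If the action set then reduces to~$\{0\}$, the inequalities that we apply hold trivially.

\paragraph{Infinite sets of answers}
Let a simple source have answers in any measurable space. The densities $(g_k)_k$ of its laws with respect to their average are bounded by~$|K|$. Report only the cell, in a grid of mesh~$\eta$, that contains the vector~$(g_k)_k$. This gives a source with finitely many answers, whose densities are within~$\eta$ of the~$g_k$. Since $\sigma_A$ is Lipschitz, each $U(S)$ converges as $\eta\to0$.

Hence \eqref{eq:iid} holds for such sources. So does the bound $V(n)-V(m)\leq(1-m/n)H(p)$ for unit stakes, which follows from~\eqref{eq:prices} by letting $R$ consist of the $n-m$ cheapest sources. Cutting $[0,t]$ into $n$ equal intervals proves~\eqref{eq:flow} when $s/t$ is rational. The general case follows because $U$ is nondecreasing.

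\subsection{Proofs of the results in Sect.~\ref{sec:returns}}

\paragraph{Invented answers}
Fix a plan for~$T$ and a probability~$Q$ on its histories. For $i\in T$, let $P_{k,i}(h)$ be the probability in state~$k$ of the answer that source~$i$ gives in~$h$ to the test put to it in~$h$. Let $Q_i(h)$ be the conditional probability of this answer under~$Q$, given the part of~$h$ that precedes it. Conditional laws after null events are chosen arbitrarily. For $S\subset T$, put
\begin{equation}
P_k^S(h)=\prod_{i\in S}P_{k,i}(h)\prod_{i\in T\setminus S}Q_i(h)\;,
\label{eq:hybrid}
\end{equation}
so that $P_k^T=P_k$ and $P_k^\emptyset=Q$.

\begin{lemma}
\label{lem:invent}
For every $S\subset T$ and every rule $h\mapsto a(h)\in A$,
\[
U(S)\geq\sum_{k,h}p_kP_k^S(h)\,a_k(h)\qquad\text{and}\qquad e^{C(S)}\geq\sum_h\max_kP_k^S(h)\;.
\]
\end{lemma}

\begin{proof}
An agent who holds only~$S$ follows the plan for~$T$. When it calls for a source outside~$S$, she draws the answer from the conditional law under~$Q$, given the real and invented answers so far. In state~$k$, she obtains the history~$h$ with probability~$P_k^S(h)$. She then plays~$a(h)$.

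Her random draws can be made in advance, one for each partial history. Given these draws, she uses a plan for~$S$ and a decision rule, so she earns at most~$U(S)$. This proves the first inequality. The second is the first one for the bettor, when she names a state that maximizes~$P_k^S(h)$.
\end{proof}

\subsubsection{Geometric concavity}

\begin{proof}[Proof of Theorem~\ref{th:geometric}]
Since $U$ is nondecreasing, we may delete sources from~$\bS$ at random and assume that $\PP\{i\in\bS\}=\lambda$ for all $i\in T$. Take $Q=\bar P$. If $P_k(h)>0$, all the factors in~\eqref{eq:hybrid} are positive, and Jensen's inequality gives
\[
\EE\,P_k^{\bS}(h)\geq\exp\big(\EE\log P_k^{\bS}(h)\big)=P_k(h)^\lambda\,\bar P(h)^{1-\lambda}\;.
\]
The inequality between the outer terms is trivial if $P_k(h)=0$. With $q(h)$ the posterior after~$h$, we have
\[
p_kP_k(h)^\lambda\bar P(h)^{1-\lambda}=\bar P(h)\,p_k^{1-\lambda}q_k(h)^\lambda\;.
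\]
By Lemma~\ref{lem:invent}, and since payoffs are nonnegative,
\[
\EE\,U(\bS)\geq\sum_{h:\,\bar P(h)>0}\bar P(h)\,\big\langle p^{1-\lambda}q(h)^\lambda,\,a(h)\big\rangle\;.
\]
Maximizing over each~$a(h)$ yields~\eqref{eq:geometric}.

For~\eqref{eq:three}, condition on the first $l$ observations. Apply~\eqref{eq:geometric} with prior~$\bq_l$ to a uniformly chosen set of $m-l$ among the next $n-l$ observations, and take expectations.
\end{proof}

\subsubsection{Representation}

\begin{proof}[Proof of Proposition~\ref{pr:support}]
Take an optimal plan for~$T$ and an optimal rule~$a(\cdot)$. Define a probability on pairs $(k,h)$, and its marginal on histories, by
\begin{equation}
\mu(k,h)=\frac{p_kP_k(h)\,a_k(h)}{U(T)}\;,\qquad Q(h)=\sum_k\mu(k,h)\;.
\label{eq:tilt}
\end{equation}
On the support of~$\mu$, all the numbers $P_{k,i}(h)$ and $Q_i(h)$ are positive. Put
\[
w_i=\EE_\mu\log\frac{P_{k,i}(h)}{Q_i(h)}\quad\text{for }i\in T\;,\qquad w_i=0\quad\text{for }i\notin T\;.
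\]
Let $S\subset T$. Apply Lemma~\ref{lem:invent} and drop the terms outside the support of~$\mu$, which are nonnegative. With Jensen's inequality, this gives
\[
\frac{U(S)}{U(T)}\geq\EE_\mu\frac{P_k^S(h)}{P_k(h)}=\EE_\mu\prod_{i\in T\setminus S}\frac{Q_i(h)}{P_{k,i}(h)}\geq e^{-w(T\setminus S)}\;.
\]
For $S=T\setminus\{i\}$, the left side is at most~$1$, so $w_i\geq0$. Next, by Jensen's inequality and the second part of the lemma,
\[
w(S)=\EE_\mu\log\frac{P_k^S(h)}{Q(h)}
\leq\log\sum_{h:\,Q(h)>0}\ \sum_k\frac{\mu(k,h)}{Q(h)}\,P_k^S(h)
\leq\log\sum_h\max_kP_k^S(h)\leq C(S)\;.
\]
This proves~\eqref{eq:support} for $S\subset T$. For a general~$S$, apply it to $S\cap T$, and use that $U$ and $C$ are nondecreasing and that $w(S)=w(S\cap T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:representation}]
\emph{The first statement implies the second.} For each~$T$, take the vector~$w$ of Proposition~\ref{pr:support}, with the coefficient $c=U(T)e^{-w(T)}$. The maximum of the resulting Cobb--Douglas functions is~$U$, and all these vectors satisfy $w(S)\leq C(S)$ for all~$S$.

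For each~$T$, take also the vector~$w$ that the proposition gives for the bettor, with the coefficient~$0$. It satisfies $w(S)\leq C(S)$ for all~$S$. The first inequality of~\eqref{eq:support} at $S=\emptyset$ reads $1\geq e^{C(T)-w(T)}$, so that $w(T)=C(T)$. The two families together satisfy~\eqref{eq:representation}.

\emph{The second statement implies the first.} Let $J$ be the set of indices~$j$. Choose an integer $b\geq2$ such that $b\geq e^{w_i^j}$ for all $i,j$. A state is a pair $(j,y)$ with $j\in J$ and $y\in\{1,\dots,b\}^N$, and the prior is uniform.

Source~$i$ returns one digit $x_i^j\in\{1,\dots,b\}$ for each $j\in J$. In state $(j,y)$, all digits are independent, and those with an upper index other than~$j$ are uniform. The digit $x_i^j$ equals~$y_i$ with probability $e^{w_i^j}/b$, and is otherwise uniform among the other values. As $w_i^j\geq0$, the value~$y_i$ is a most likely one.

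Let $L_{j,y}(h)$ be the ratio of $P_{j,y}(h)$ to the uniform probability on the answers of the sources in~$S$. It is a product over $i\in S$, whose $i$th factor has maximum $e^{w_i^j}$, attained at $y_i=x_i^j$. Thus
\[
\max_yL_{j,y}(h)=e^{w^j(S)}\qquad\text{for every history }h\;.
\]
Maximizing over~$j$ and averaging over~$h$ gives $e^{C(S)}=\max_je^{w^j(S)}$. Let the agent name a state $(j,y)$, and receive $|K|c_j$ if she is right and $0$ otherwise. Her payoff is the uniform average over~$h$ of $\max_{j,y}c_jL_{j,y}(h)$, which is $\max_jc_je^{w^j(S)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}]
In a model with $C(N)\leq D$, Proposition~\ref{pr:support} gives
\[
\log U(T)-\EE\log U(\bS)\leq\EE\,w(T\setminus\bS)\leq(1-\lambda)\,w(T)\leq(1-\lambda)D\;.
\]

Conversely, let $U$ be nondecreasing and satisfy~\eqref{eq:law}. Fix $T\neq\emptyset$. Consider the zero-sum game in which the maximizer chooses $i\in T$, the minimizer chooses $S\subset T$, and the payoff is $\log U(S)+D\,\mathbf 1_{i\notin S}$. A mixed strategy of the minimizer is a $\lambda$-sample with $\lambda=\min_i\PP\{i\in\bS\}$. A best reply to it earns $\EE\log U(\bS)+(1-\lambda)D\geq\log U(T)$.

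By the minimax theorem, some mixed strategy of the maximizer guarantees $\log U(T)$. Multiply it by~$D$ and extend it by zero to obtain $w^T\in\RR_+^N$. Then $w^T(N)=D$ and
\[
U(S)\geq U(S\cap T)\geq U(T)\,e^{w^T(S)-w^T(T)}\;,\qquad\forall S\subset N\;,
\]
with equality at $S=T$. For $T=\emptyset$, the same inequality holds with $w^\emptyset=0$. Hence $U$ is the maximum of these Cobb--Douglas functions. Apply Theorem~\ref{th:representation} with $C(S)=\max_Tw^T(S)\leq D$.
\end{proof}

\subsubsection{Bounded stakes}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
Construct $\mu$, $Q$ and~$w$ from the given optimal plan, as in the proof of Proposition~\ref{pr:support}. Put $\tau_i=U(T)w_i$. Then
\[
V(T)-V(T\setminus R)\leq U(T)\big(1-e^{-w(R)}\big)\leq\tau(R)\;.
\]
Since $Q$ is the marginal of~$\mu$, Gibbs' inequality gives
\[
w(T)=\EE_\mu\log\frac{P_k(h)}{Q(h)}\leq\EE_\mu\log\frac{P_k(h)}{\bar P(h)}=\EE_\mu\log\frac{q_k(h)}{p_k}\;.
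\]
By~\eqref{eq:tilt}, $U(T)\mu(k,h)=\bar P(h)q_k(h)a_k(h)$ with $0\leq a_k(h)\leq1$. Therefore $\tau(T)\leq\EE\sum_k\bq_k\log^+(\bq_k/p_k)$. This is at most $H(p)$, because $\bq_k\leq1$ and $\EE\,\bq=p$.
\end{proof}

\subsection{Proofs of the results in Sect.~\ref{sec:marginal}}

\subsubsection{Repeated sampling}

\begin{proof}[Proof of Theorem~\ref{th:sampling}]
In this proof, $P_k$ is the law of one observation, $P_k^g$ is the law of $g$ observations, and $\alpha_{jk}$ is the affinity of $P_j$ and~$P_k$.

\smallskip
\emph{I) Monotonicity and the first bound.} Given $A\subset[0,1]^K$, let $A'$ be the set of vectors $(\sum_xP_k(x)a_k(x))_k$, where $a(\cdot)$ ranges over the rules based on one observation. Then $A'\subset[0,1]^K$. The payoff of~$A'$ with $n$ observations is that of~$A$ with $n+1$. Hence $d_{n+1}\leq d_n$. The bound $nd_n\leq H(p)$ is~\eqref{eq:entropy}.

\smallskip
\emph{II) A bound that is linear in mutual information.} Let $I_n=H(p)-\EE\,H(\bq_n)$. This sequence is nondecreasing, starts at~$0$, and is bounded by~$H(p)$. Write $n=l+m$ with $m\geq1$. Apply~\eqref{eq:prices} to the last $m$ observations, conditionally on the first~$l$. Since $x\log^+(x/y)\leq x\log(x/y)+(y-x)^+$, we get
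\begin{equation}
m\,d_n\leq\EE\sum_k\bq_{n,k}\log^+\frac{\bq_{n,k}}{\bq_{l,k}}\leq I_n-I_l+\EE\sum_k(\bq_{l,k}-\bq_{n,k})^+\;.
\label{eq:step1}
\end{equation}
Given $\bq_l=r$, the conditional expectation of the last sum is
\begin{equation}
\sum_kr_k\sum_h\Big(\sum_jr_jP_j^m(h)-P_k^m(h)\Big)^+\leq\sum_{j,k}r_jr_k\sqrt{1-\alpha_{jk}^{2m}}\;,
\label{eq:step2}
\end{equation}
by convexity and~\eqref{eq:affinity}.

Still given $\bq_l=r$, consider $g$ further observations~$h$. Let $q$ be the posterior, and let $\tilde q$ be the probability proportional to $\big(r_k\sqrt{P_k^g(h)}\big)_k$. By Gibbs' inequality and $\log x\geq1-1/x$,
\[
\sum_kq_k\log\frac{q_k}{r_k}\geq\sum_kq_k\log\frac{\tilde q_k}{r_k}\geq\sum_{k:\,q_k>0}q_k\Big(1-\sum_jr_j\sqrt{P_j^g(h)/P_k^g(h)}\Big)\;.
\]
Taking expectations, we recover the bound of~\cite{HO} in the form
\begin{equation}
I_{l+g}-I_l\geq\EE\sum_{j,k}\bq_{l,j}\,\bq_{l,k}\,\big(1-\alpha_{jk}^g\big)\;.
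\label{eq:step3}
\end{equation}

We remove the square root in~\eqref{eq:step2} by looking at a random later time. Let $\bJ\geq1$ be a random integer with $\PP\{\bJ>i\}=\binom{2i}{i}4^{-i}$ for $i\geq0$. These numbers are the Taylor coefficients of $(1-x)^{-1/2}$, so that
\[
\EE\big[1-x^{\bJ}\big]=(1-x)\sum_{i\geq0}\PP\{\bJ>i\}\,x^i=\sqrt{1-x}\;,\qquad0\leq x<1\;.
\]
The outer terms also agree at $x=1$. Take $x=\alpha_{jk}^{2m}$ and combine \eqref{eq:step1}--\eqref{eq:step3}:
\begin{equation}
m\,d_{l+m}\leq(I_{l+m}-I_l)+\EE\big[I_{l+2\bJ m}-I_l\big]\;.
\label{eq:linear}
\end{equation}

\smallskip
\emph{III) Summation.} For each $n\geq1$, take $l=\lfloor n/2\rfloor$ and $m=\lceil n/2\rceil$. Fix an integer $g\geq1$. The increment $I_i-I_{i-1}$ is part of $I_{l+gm}-I_l$ only if $l<i\leq l+gm$. This forces $i/(g+1)\leq m\leq i$. The sum of $1/m$ over this range is at most $1+\log(g+1)$, and each~$m$ comes from two values of~$n$. Hence
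\begin{equation}
\sum_{n\geq1}\frac{I_{l+gm}-I_l}{m}\leq2\big(1+\log(g+1)\big)H(p)\;.
\label{eq:count}
\end{equation}
The Taylor series of $\arcsin$ at~$1$ gives $\sum_{i\geq0}\PP\{\bJ>i\}/(2i+1)=\pi/2$. As $\log\frac{2i+3}{2i+1}\leq\frac2{2i+1}$,
\[
\EE\log(2\bJ+1)=\sum_{i\geq0}\PP\{\bJ>i\}\log\frac{2i+3}{2i+1}\leq\log3+\pi-2\;.
\]
Divide~\eqref{eq:linear} by~$m$, sum over~$n$, and use~\eqref{eq:count} with $g=1$ and with $g=2\bJ$. We obtain
\[
\sum_{n\geq1}d_n\leq(2\pi+2\log6)\,H(p)\leq10\,H(p)\;.
\]

\smallskip
\emph{IV) The converse.} We may assume $|K|\geq2$. Number the states so that $p_1\geq p_2\geq\cdots$, and fix~$n$. An observation is a random set of states. It contains the true state, and each other state~$j$ independently with probability~$p_j^{1/n}$. The agent receives~$1$ if she names the state, and $0$ otherwise.

Let $\nu$ be the law under which every state~$j$ is included independently with probability~$p_j^{1/n}$. The density of~$P_k$ with respect to~$\nu$ is $p_k^{-1/n}$ on the sets that contain~$k$, and $0$ elsewhere. For an integer $tn$, this gives $U(tn)=\EE\max_kp_k^{1-t}\chi_k$, where the $\chi_k$ are independent Bernoulli variables with means~$p_k^t$. If $t\geq1$, then $p_k^{1-t}$ is nondecreasing in~$k$, so
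\[
U(tn)=f(t)\;,\qquad\text{where }f(t)=\sum_kp_k\prod_{j>k}(1-p_j^t)\;.
\]
Thus $(n+1)d_{n+1}\geq(n+1)[f(1+1/n)-f(1)]$, which tends to $f'(1)$ as $n\to\infty$.

Put $\ell_j=\log(1/p_j)$, which is nondecreasing in~$j$. For $i\geq2$, we have $p_i\leq1/2$ and hence $1-p_i\geq4^{-p_i}$. Therefore
\[
f'(1)=\sum_{k<j}p_kp_j\ell_j\prod_{i>k,\ i\neq j}(1-p_i)\geq\frac18\sum_{k<j}p_kp_j(\ell_k+\ell_j)=\frac18\sum_jp_j(1-p_j)\ell_j\;.
\]
It remains to see that the last sum is at least $H(p)/4$. This is clear if $p_1\leq1/2$. If $p_1>1/2$, note that $x\log x-(1-x)\log(1-x)$ is concave on $[1/2,1]$ and vanishes at both ends. Hence
\[
p_1\ell_1\leq(1-p_1)\log\frac1{1-p_1}\leq\sum_{j\geq2}p_j\ell_j\;.
\]
So $\sum_{j\geq2}p_j\ell_j\geq H(p)/2$, and $1-p_j\geq1/2$ for these~$j$. This proves $f'(1)\geq H(p)/32$. Finally, $\sum_id_i\geq nd_n$ by monotonicity.
\end{proof}

\subsubsection{Poisson and Brownian signals}

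\begin{proof}[Proof of Theorem~\ref{th:curves}, first item]
Fix $t>0$. We find a function~\eqref{eq:elementary}, with $\gamma\leq\log|K|$ and $\beta t\leq1$, that lies below $\log U$ and touches it at~$t$. For Poisson signals, \eqref{eq:flow} and monotonicity show that $c=\log U(t)$, $\gamma=\log|K|$ and $\beta=1/t$ will do.

For Brownian signals, let $W$ be the Wiener measure on paths $(X_\theta)_{\theta\leq t}$. The law of the signal in state~$k$ is $P_k=L_k(X_t)\,W$, where $L_k(x)=\exp(\langle\xi_k,x\rangle-t|\xi_k|^2/2)$. Let $a(x)$ be a measurable maximizer of $\langle pL(x),a\rangle$ over~$A$, and put $F(x)=\sigma_A(pL(x))/U(t)$. As in~\eqref{eq:tilt}, define the probability
\[
\mu(k,dX)=p_k\,a_k(X_t)\,P_k(dX)/U(t)\;.
\]
Its marginal on paths is $Q=F(X_t)\,W$.

Let $\Lambda=\max_k|\xi_k|$. As $\sigma_A$ is nondecreasing and positively homogeneous, $0<F(x+y)\leq e^{\Lambda|y|}F(x)$. The same bound holds for $G(\theta,x)=\EE\,F(x+B_{t-\theta})$, which is smooth for $\theta<t$. So $b=\nabla_x\log G$ is smooth for $\theta<t$ and bounded by~$\Lambda$. Since $G(0,0)=1$, It\^o's formula gives
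\[
\log F(X_t)=\int_0^t\langle b,dX\rangle-\frac12\int_0^t|b|^2d\theta\;.
\]

For $r\in\RR$, let $P_k^r$ be the law of the solution of
\[
dX_\theta=\big(r\xi_k+(1-r)\,b(\theta,X_\theta)\big)\,d\theta+dB_\theta\;,\qquad X_0=0\;.
\]
The equation can be solved uniquely, path by path, because $b$ is bounded and is locally Lipschitz for $\theta<t$. By Girsanov's theorem,
\[
\log\frac{dP_k^r}{dW}=\int_0^t\langle r\xi_k+(1-r)b,\,dX\rangle-\frac12\int_0^t|r\xi_k+(1-r)b|^2d\theta\;.
\]
Thus $P_k^1=P_k$ and $P_k^0=Q$. The function $\psi(r)=\EE_\mu\log(dP_k^r/dP_k)$ is finite, because drifts and payoffs are bounded. It is a polynomial of degree at most two, and $\psi(1)=0$.

Let $r>0$. An agent who observes~$Z$ up to time $r^2t$ can form $Y_\theta=Z_{r^2\theta}/r$, a Brownian motion with drift~$r\xi_k$ on $[0,t]$. Without knowing the state, she can then solve $dX=dY+(1-r)b(\theta,X_\theta)\,d\theta$. The solution has law~$P_k^r$ in state~$k$. Playing $a(X_t)$ earns $U(t)\,\EE_\mu[dP_k^r/dP_k]$. By Jensen's inequality,
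\begin{equation}
\log U(r^2t)\geq\log U(t)+\psi(r)\;,\qquad\forall r>0\;.
\label{eq:parabola}
\end{equation}
Jensen's inequality and $\mu(k,\cdot)\leq Q$ also give, for all real~$r$,
\begin{equation}
\psi(r)-\psi(0)=\EE_\mu\log\frac{dP_k^r}{dQ}\leq\log\sum_k\int\frac{dP_k^r}{dQ}\,dQ=\log|K|\;.
\label{eq:depth}
\end{equation}

So $\psi$ is bounded above. If it is constant, it is zero, and we take $c=\log U(t)$ and $\gamma=\beta=0$. Otherwise $\psi(r)=\psi(r_0)-\kappa(r-r_0)^2$ with $\kappa>0$. As $U$ is nondecreasing, \eqref{eq:parabola} shows that $\psi\leq\psi(1)$ on $]0,1]$, whence $r_0\geq1$. Put
\[
c=\log U(t)+\psi(r_0)\;,\qquad\gamma=\kappa r_0^2\;,\qquad\beta=1/(r_0^2t)\;.
\]
By~\eqref{eq:depth}, $\gamma=\psi(r_0)-\psi(0)\leq\log|K|$. By~\eqref{eq:parabola}, $\log U(s)\geq c-\gamma\phi_{\mathrm B}(\beta s)$ for $s\leq1/\beta$, with equality at $s=t$. For $s>1/\beta$, the inequality follows from monotonicity.
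\end{proof}

\begin{lemma}
\label{lem:block}
Let $\beta\geq0$. For each kind of signal and each~$M$, there are signals on $M$ equally likely states for which the largest probability of naming the state at time~$t$ is $g_M(t)=M^{-\phi(\beta t)+o(1)}$ as $M\to\infty$, for every $t>0$.
\end{lemma}

\begin{proof}
If $\beta=0$, take uninformative signals. Let $\beta>0$.

In the Poisson case, take one process for each state~$j$, with intensity~$0$ in state~$j$ and $\beta\log M$ in the other states. The posterior is uniform on the states whose process has not jumped. Each false state is among them independently with probability $\rho=M^{-\beta t}$. If $\mathbf n$ is the number of such false states, then
\[
g_M(t)=\EE\,\frac1{1+\mathbf n}=\frac{1-(1-\rho)^M}{M\rho}\;.
\]
This lies between $1/(1+M\rho)$, by Jensen's inequality, and $\min\{1,1/(M\rho)\}$. The claim follows.

In the Brownian case, put $z=\sqrt{2\log M}$ and take orthogonal drifts of length~$z\sqrt\beta$. Let $x=\sqrt{\beta t}$, and let $G_1,\dots,G_M$ be independent standard normal variables. Then
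\[
g_M(t)=\PP\big\{G_1+xz>\max_{j\geq2}G_j\big\}\geq\PP\{G_1>(1-x)z\}\;\PP\big\{\max_{j\geq2}G_j\leq z\big\}\;.
\]
The last factor tends to~$1$, and the other one is $M^{-\phi_{\mathrm B}(\beta t)+o(1)}$. An upper bound is needed only for $x<1$. The likelihood ratios $L_j=e^{xzG_j-x^2z^2/2}$ satisfy $\EE\,L_j^{1/x}=M^{1-x}$, so
\[
g_M(t)=\frac1M\,\EE\max_jL_j\leq\frac1M\Big(\sum_j\EE\,L_j^{1/x}\Big)^x=M^{-(1-x)^2}\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:curves}, second item]
Suppose that $(\log U_M)/\log M\to u$, and fix~$t$. The proof of the first item gives $\gamma_M\in[0,\log M]$ and $\beta_M\in[0,1/t]$ such that
\[
\log U_M(s)\geq\log U_M(t)+\gamma_M\big[\phi(\beta_Mt)-\phi(\beta_Ms)\big]\;,\qquad\forall s>0\;.
\]
Along a subsequence, $\gamma_M/\log M$ and $\beta_M$ converge. In the limit, a function~\eqref{eq:elementary} with $\gamma\leq1$ lies below~$u$ and touches it at~$t$. So $u$ is a $\phi$-envelope of depth~$1$.

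Conversely, suppose first that $u(t)=\max_{j\leq J}[c_j-\gamma_j\phi(\beta_jt)]$. For $M\geq J$, take $J$ equally likely blocks of states. Block~$j$ has $M_j=\max\{1,\lfloor M^{\gamma_j}/J\rfloor\}$ equally likely states, so there are at most $M$ states in all. Each block has its own processes, given by Lemma~\ref{lem:block} with~$\beta_j$. They have zero drift or intensity in the states of other blocks.

The agent names one state in each block. She receives $M^{c_j}$ if the true state is the one she named in block~$j$, and $0$ if she has not named it. Her problem separates across blocks, so
\[
U_M(t)=\frac1J\sum_{j\leq J}M^{c_j}\,g_{M_j}(t)\;.
\]
If $\gamma_j=0$, then $M_j=1$ and $g_{M_j}=1$. Otherwise $\log M_j/\log M\to\gamma_j$. Hence $(\log U_M)/\log M\to u$.

Finally, let $u$ be any $\phi$-envelope of depth~$1$. All such envelopes are $1$-Lipschitz in $\log t$, and by the first item so are all the functions $(\log U_M)/\log M$. It is therefore enough to obtain convergence at rational~$t$. At these points, $u$ is the limit of an increasing sequence of finite maxima of functions~\eqref{eq:elementary}. A diagonal argument, in which $J$ grows slowly enough with~$M$, completes the proof.
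\end{proof}

\end{document}
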